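# Belief Updates by Local Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slota and Leite unified belief updates and rule updates by describing both as the addition of *exceptions* to old pieces of knowledge. Their rule update operators are *simple*: each exception is found by comparing one old rule with one new rule. Their account of belief updates, in contrast, reads the exceptions off the finished result of the update. We ask which belief update operators are simple.

We answer this for finite languages, when a deductively closed knowledge base is updated by an arbitrary set of formulas. A Katsuno–Mendelzon (KM) operator is simple exactly when its closeness relation $u\le_w v$ is a partial order not only for each fixed $w$, but also for each fixed $v$. Winslett's operator is simple, and it is the *only* simple KM operator that respects fact update. The deterministic simple KM operators correspond to the cyclic orders on interpretations. For every KM operator we also determine how many new formulas must be inspected together to find an exception. For Forbus's operator this number is exponential in the number of atoms.

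Finally, we carry the exceptions of Winslett's operator back to logic programs. This gives a simple rule update operator that respects support and fact update and preserves the existence of SE-models, at the price of causal rejection.

## 1. Introduction

When new knowledge overrides old knowledge, one would like to name the new statement responsible for each loss. Rule updates are built on this demand, whereas belief updates treat the new knowledge as a whole. This paper determines which belief updates can meet it nevertheless.

### Belief Updates

A model-based update moves each model of the old knowledge to the closest models of the new. Katsuno and Mendelzon [11] axiomatised the operators of this form. The best known are Winslett's [18], which compares changes by set inclusion, and Forbus's [4], which compares them by cardinality. Both satisfy the KM postulates and both treat updates by facts in the obvious way.

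Axioms for Winslett's operator were studied by Herzig [8], and Herzig and Rifi [9] compare many operators by their postulates. Delgrande, Jin and Pelletier [1] design operators that decompose along the structure of the new formula, giving up some KM postulates in return.

### Rule Updates

Under causal rejection [13, 3], an old rule is suspended only when a particular newer rule contradicts it. KM-style operators on SE-models cannot reproduce this behaviour, as they cannot respect both support and fact update [15].

Slota and Leite [16] reconciled the two traditions by keeping one set of models for each formula or rule, and letting an update enlarge these sets. For rules they use *simple* exception functions, which see one old and one new rule at a time. Up to local cycles, these capture two causal rejection semantics. They also capture every belief update operator that satisfies three weak postulates. For this, however, they use a function that sees both knowledge bases and returns all models of the desired result.

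### Towards Local Belief Updates

That construction leaves open whether any familiar belief update works by the same local mechanism as a rule update. To our knowledge, the question has not been raised. We study it for finite languages, with the old knowledge deductively closed and the new knowledge given as any set of formulas. In this setting:

- we characterise the simple operators among all syntax-independent ones (Theorem 3);
- for operators that act model by model and ignore updates already entailed, we show that simplicity amounts to the KM postulate (B5) and one new postulate (Theorem 5);
- we show that a KM operator is simple exactly when its closeness relation, read from the other end, defines a KM operator too (Theorem 7);
- we prove that Winslett's operator is the only simple KM operator that respects fact update (Theorem 13);
- we give an exact formula for the amount of context a KM operator needs, and an exponential lower bound for Forbus's operator (Theorem 16, Corollary 17).

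As an application, we obtain a simple operator on arbitrary rule bases that respects support and fact update and preserves consistency with respect to SE-models (Theorem 20). In [16, Section 4.2] it is argued that preserving consistency calls for context-aware exception functions.

Section 2 fixes notation. Sections 3 and 4 contain the characterisations, Section 5 measures context, and Section 6 returns to rules. Section 7 concludes, and the appendices hold the proofs.

## 2. Background

### 2.1. Knowledge Bases

Let $Z$ be a finite set of at least two interpretations, every subset of which is the set of models of some formula. We identify a formula with its set of models. A *knowledge base* is thus a family $\mathcal B\subseteq 2^Z$, with models $[\![\mathcal B]\!]=\bigcap\mathcal B$, where $[\![\emptyset]\!]=Z$. The deductively closed base with models $K$ is
$$\mathrm{Th}(K)=\{M\subseteq Z\mid K\subseteq M\}.$$
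We write $Z_v$ for $Z\setminus\{v\}$.

In the *propositional case*, $Z=2^{\mathscr A}$ for a finite set of atoms $\mathscr A$. Then $u\triangle v$ is the set of atoms on which $u$ and $v$ differ, and $v^p$ is $v$ with the value of $p$ flipped.

### 2.2. Belief Updates

An *operator* is a function $\diamond:2^Z\times2^Z\to2^Z$, so syntax-independence (B4) is built in. We write $w\diamond V$ for $\{w\}\diamond V$. Table 1 lists the postulates we use. Apart from monotony (BM), their labels are those of [16].

**Table 1.** Postulates, for all $K,K',V,V'\subseteq Z$ and $w\in Z$.

| Postulate | Condition |
|---|---|
| (B1) | $K\diamond V\subseteq V$ |
| (B2) | if $K\subseteq V$, then $K\diamond V=K$ |
| (B2.⊤) | $K\diamond Z=K$ |
| (B2.1) | $K\cap V\subseteq K\diamond V$ |
| (B3) | if $K\ne\emptyset$ and $V\neq\emptyset$, then $K\diamond V\ne\emptyset$ |
| (B5) | $(K\diamond V)\cap V'\subseteq K\diamond(V\cap V')$ |
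| (B6) | if $K\diamond V\subseteq V'$ and $K\diamond V'\subseteq V$, then $K\diamond V=K\diamond V'$ |
| (B7) | $(w\diamond V)\cap(w\diamond V')\subseteq w\diamond(V\cup V')$ |
| (B8) | $(K\cup K')\diamond V=(K\diamond V)\cup(K'\diamond V)$ |
| (BM) | if $K\subseteq K'$, then $K\diamond V\subseteq K'\diamond V$ |

An operator is *pointwise* if it satisfies (B1), (B2) and (B8). It is a *KM operator* if it satisfies (B1)–(B8). By [11], the KM operators are exactly those of the form
$$K\diamond V=\bigcup_{w\in K}\min(V,\le_w),$$
where each $\le_w$ is a partial order on $Z$ with least element $w$.

*Winslett's operator* $\diamond_{\mathsf W}$ has $u\le_w v$ iff $w\triangle u\subseteq w\triangle v$. *Forbus's operator* has $u<_w v$ iff $|w\triangle u|<|w\triangle v|$.

### 2.3. Simple Exception Functions

A *local exception function* is a map $\delta:2^Z\times2^Z\to2^Z$. The simple exception-based update that it defines [16] is
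$$\mathcal B\oplus_\delta\mathcal U=\Big\{M\cup\bigcup_{N\in\mathcal U}\delta(M,N)\;\Big|\;M\in\mathcal B\Big\}\cup\mathcal U .$$
Its models are therefore described by the following condition.

> **(E)** $v\in[\![\mathcal B\oplus_\delta\mathcal U]\!]$ if and only if $v\in[\![\mathcal U]\!]$ and, for every $M\in\mathcal B$ with $v\notin M$, some $N\in\mathcal U$ has $v\in\delta(M,N)$.

Thus each violation of an old formula must be licensed by a single new formula.

### 2.4. Logic Programs and Rule Updates

The notions below, taken from [16], are needed only in Section 6.

The head and body of a rule $\pi$ are sets of atoms and default literals ${\sim}p$. If $J\subseteq\mathscr A$ satisfies all default literals of the body and none of the head, the reduct $\pi^J$ is $\pi$ without its default literals. Otherwise it is a tautology. A pair $(I,J)$ with $I\subseteq J$ is an *RE-model* of $\pi$ if $I\models\pi^J$, and an *SE-model* if also $J\models\pi$.

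A *rule base* is a set of rules and programs, each viewed through its RE-models. Every set of pairs is the set of RE-models of a program, so $\oplus_\delta$ applies to rule bases. We use three facts:

- $J$ is a classical model iff $(J,J)$ is an RE-model;
- an SE-model exists iff a classical model does;
- $J$ is a stable model iff $(J,J)$ is an RE-model and no $(I,J)$ with $I\subsetneq J$ is.

A *dynamic logic program* (DLP) is a finite sequence of programs whose rules have at most one head literal. An operator is applied to it from left to right, starting from $\emptyset$. It *respects support* if every atom in a stable model of the result heads a rule of the DLP whose body is true in that model. It *respects fact update* if each sequence of consistent sets of facts yields exactly one stable model, consisting of the atoms whose latest fact is positive.

A *local cycle* is a rule with an atom common to head and body. Of the JU- and UA-semantics [13, 3] we need only one property. Each of their models $J$ is a stable model of the rules that are not rejected, and for each rejected rule there is a later rule with the complementary head and a body true in $J$.

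## 3. Simple Belief Update Operators

We use the usual format of multiple belief change [5], in which a closed theory is changed by a set of formulas.

**Definition 1 (Simple Operator).** A local exception function $\delta$ *generates* $\diamond$ if
$$[\![\mathrm{Th}(K)\oplus_\delta\mathcal U]\!]=K\diamond[\![\mathcal U]\!]\qquad\text{for all }K\subseteq Z\text{ and }\mathcal U\subseteq2^Z .$$
An operator is *simple* if some local exception function generates it.

Dropping closure, or allowing only one new formula, would make the question degenerate.

**Proposition 2 (Degenerate Variants).**

1. *If $|Z|\ge3$ and $\diamond$ satisfies (B2) and (B3), then no $\delta$ has $[\![\mathcal B\oplus_\delta\mathcal U]\!]=[\![\mathcal B]\!]\diamond[\![\mathcal U]\!]$ for all consistent $\mathcal B$ and $\mathcal U$.*
2. *For every pointwise $\diamond$, some $\delta$ satisfies the equation of Definition 1 for all singletons $\mathcal U$.*

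*Proof.* See Appendix A. ∎

### 3.1. A General Criterion

Let $K,X\subseteq Z_v$. The pair $(K,X)$ *blocks* $v$ if $v\notin K\diamond(X\cup\{v\})$. A blocking pair is *critical* if no other pair $(K',X')$ with $K\subseteq K'$ and $X'\subseteq X$ blocks $v$.

**Theorem 3 (Simple Operators).** *An operator is simple if and only if it satisfies (B1), (B2.⊤), (B2.1), (B5) and (BM) and, for each $v$, no two critical pairs have the same first component.*

*Proof.* See Appendix A. ∎

This already excludes AGM revision when $|Z|\ge3$, by Gärdenfors's argument against monotony [6]. For distinct $u,v,w$, revising $\{w,u\}$ and $\{w,v\}$ by $\{u,v\}$ gives $\{u\}$ and $\{v\}$. So (BM) would leave no model for the revision of $\{w\}$.

### 3.2. Pointwise Operators

An update is normally studied by fixing an origin $w$ and asking where it can move. We fix the destination $v$ and ask which origins cannot reach it.

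**Definition 4 (Shadow).** For a pointwise operator, the *shadow* of $X\subseteq Z_v$ at $v$ is
$$\mathrm{sh}_v(X)=\{w\in Z_v\mid v\notin w\diamond(X\cup\{v\})\}.$$

A *closure operator* is an extensive, monotone and idempotent map $c$ on subsets. We call it a *convex geometry* if every closed set $C$ has a least generator, that is, a least $X$ with $c(X)=C$. This is a standard reformulation of the anti-exchange property [2], except that we do not require $c(\emptyset)=\emptyset$. When $\mathrm{sh}_v$ is a convex geometry, $\mathrm{ex}_v(M)$ denotes the least generator of $\mathrm{sh}_v(M)$. Note that $\mathrm{ex}_v(M)\subseteq M$.

We also introduce a *locality* postulate:
$$K\diamond(V\cap V')\subseteq(K\diamond V)\cup\big((V\setminus V')\diamond V'\big)\cup\big((V'\setminus V)\diamond V\big).\tag{BL}$$
It is a partial converse of (B5). An outcome that appears when $V'$ joins $V$ must be reachable by imposing one of the two on a state that satisfies only the other.

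**Theorem 5 (Simple Pointwise Operators).** *For a pointwise operator $\diamond$, the following are equivalent:*

*(a) $\diamond$ is simple;*

*(b) $\mathrm{sh}_v$ is a convex geometry for every $v$;*

*(c) $\diamond$ satisfies (B5) and (BL).*

*In this case $\diamond$ is generated by*
$$\delta_\diamond(M,N)=\{v\in N\setminus M\mid\mathrm{ex}_v(M)\not\subseteq N\}.$$
*This is the least generating function among those with $\delta(M,N)\subseteq M$ whenever $M\subseteq N$.*

*Proof.* See Appendix A. ∎

The main step is that local exceptions force shadows to be idempotent. Convex geometries are known to correspond to path-independent choice functions [12]. Here the choice $\mathrm{ex}_v$ is made among the models of an *old* formula, although we assume no such structure for the choice among the new models.

### 3.3. KM Operators

For a KM operator, this backward choice is again governed by an order.

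**Definition 6 (Transpose).** The *transpose* of the closeness orders $(\le_w)_{w\in Z}$ is the family of relations $(\preceq_v)_{v\in Z}$ given by
$$u\preceq_v w\quad\text{iff}\quad u\le_w v .$$

Each $\preceq_v$ is reflexive, puts $v$ below everything, and puts nothing else below $v$. If all these relations are partial orders, they define a KM operator $\diamond^{\mathsf T}$.

**Theorem 7 (Simple KM Operators).** *A KM operator $\diamond$ is simple if and only if every $\preceq_v$ is a partial order. In this case $\diamond^{\mathsf T}$ is simple too, and*
$$\delta_\diamond(M,N)=\{v\in N\mid v\diamond^{\mathsf T}M\not\subseteq N\}.$$

*Proof.* See Appendix A. ∎

Closeness must therefore behave like *betweenness*: $u\le_w v$ says that $u$ lies on the way from $w$ to $v$, and it can be read from either end.

The exceptions are then negated counterfactuals. The new formula $N$ excuses $v$ from $M$ when, had $M$ held, $N$ might have failed. Links between updates and counterfactuals are well known [7, 14], but they use the same closeness relation on both sides. Here the counterfactual uses the transpose.

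**Example 8.** Given a metric $d$ on $Z$, put $u\le_w v$ iff $d(w,u)+d(u,v)=d(w,v)$. These are the base-point orders of the metric [17]. They are partial orders by the triangle inequality, and they equal their transpose. So every metric gives a simple KM operator.

A KM operator is *deterministic* if $w\diamond V$ is a singleton whenever $V\ne\emptyset$. Equivalently, all its orders are linear.

**Corollary 9 (Deterministic Operators).** *A deterministic KM operator is simple if and only if $Z$ can be arranged on a circle so that $w\diamond V$ is the first element of $V$ met clockwise from $w$, starting with $w$ itself. There are $(|Z|-1)!$ such operators.*

*Proof.* See Appendix A. ∎

## 4. Winslett's Operator

We turn to the propositional case. With the Hamming metric, Example 8 gives Winslett's operator. It is therefore generated by
$$\delta_{\mathsf W}(M,N)=\{v\in N\mid v\diamond_{\mathsf W}M\not\subseteq N\}.$$

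**Example 10.** Let $\mathcal U=\{p\to q,\ q\to p\}$ and $v=\emptyset$.

Suppose first that the old theory is generated by $p$. Its members false in $v$ are $p$ and $p\lor q$. For both, $\{p\}$ is a model closest to $v$, and it violates $p\to q$. So $v$ is a model of the result.

Suppose next that the old theory is generated by $p$ and $q$. Then $v$ is an exception to each of these two facts, for mutually dependent reasons. It is not an exception to $p\land q$, whose only model satisfies $\mathcal U$. So $v$ is excluded.

This is the classical form of the example used in [16, Section 8] to motivate context-aware functions. On closed theories, a local function tells the two cases apart.

The exception functions of [16] detect a *conflict* when two sets of models force different values on one atom, the other atoms being fixed. The two-valued form of that test is a special case of $\delta_{\mathsf W}$.

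**Proposition 11 (Exceptions to Clauses).** *If $M$ is the set of models of a clause, then $v\in\delta_{\mathsf W}(M,N)$ if and only if $v\in N\setminus M$ and $v^p\in M\setminus N$ for some atom $p$.*

*Proof.* See Appendix B. ∎

The rule update operators of [16] also respect fact update, which has an evident classical counterpart.

**Definition 12 (Fact Update).** An operator *respects fact update* if, whenever $V$ is the set of models of a consistent set of literals, $w\diamond V$ contains exactly the interpretation that satisfies these literals and agrees with $w$ on all other atoms.

**Theorem 13 (Characterisation of Winslett's Operator).** *Let $\diamond$ be a simple pointwise operator that respects fact update. Then $K\diamond_{\mathsf W}V\subseteq K\diamond V$ for all $K$ and $V$, and $\diamond=\diamond_{\mathsf W}$ if and only if $\diamond$ satisfies (B6).*

*In particular, Winslett's operator is the only KM operator that is simple and respects fact update.*

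*Proof.* See Appendix B. ∎

No symmetry between atoms is assumed. The theorem excludes Forbus's operator on three or more atoms. It also excludes every KM operator obtained by giving atoms priorities or positive weights, unless that operator coincides with Winslett's. The hypothesis (B6) cannot be omitted.

**Example 14.** Let $w\diamond V=\{w\}$ for $w\in V$. For $w\notin V$, let $w\diamond V$ consist of those $v\in V$ with $v^p\notin V$ for all $p\in w\triangle v$. Taking unions over $w\in K$ gives a pointwise operator that respects fact update.

Its shadows at $v$ are upward closures in the partial order that puts each $v^p$ below all $w$ with $p\in w\triangle v$. So it is simple by Theorem 5. For $w=\{p,q,r\}$ and $V=\{\emptyset,\{p,q\}\}$ it returns all of $V$, whereas Winslett's operator returns only $\{p,q\}$.

## 5. Exceptions with Bounded Context

An operator that is not simple might still be almost so. We therefore let several new formulas license an exception jointly.

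**Definition 15 (Width).** A *$k$-local* exception function adds to each old formula $M$ the union of sets $\delta(M,\mathcal S)$ over all $\mathcal S\subseteq\mathcal U$ with $1\le|\mathcal S|\le k$. The *width* of an operator is the least $k\ge1$ for which such a function generates it in the sense of Definition 1.

The simple operators are those of width one. Fix a KM operator and an interpretation $v$. For a shadow $M$ at $v$, put
$$g_v(M)=\{u\in Z_v\mid\mathrm{sh}_v(\{u\})\subseteq M\}.$$
If $M'$ is maximal among the shadows at $v$ properly contained in $M$, we call $g_v(M)\setminus g_v(M')$ a *gap* of $M$.

**Theorem 16 (Width of KM Operators).** *The width of a KM operator equals the largest size of a gap, taken over all interpretations $v$ and all shadows at $v$.*

*Proof.* See Appendix C. ∎

**Corollary 17 (Width of Forbus's Operator).** *If $m\ge1$ and $|\mathscr A|\ge3m+1$, then Forbus's operator has width at least $\binom{2m}{m}$.*

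*Proof.* See Appendix C. ∎

Replacing set inclusion by cardinality thus raises the width from one to $2^{\Omega(|\mathscr A|)}$. The proof of the lower bound uses only updates that are sets of clauses.

## 6. Rule Updates That Preserve Consistency

Closure is needed for exactness, but one inclusion holds without it.

**Proposition 18 (Arbitrary Knowledge Bases).** *If $\delta$ generates $\diamond$, then $[\![\mathcal B]\!]\diamond[\![\mathcal U]\!]\subseteq[\![\mathcal B\oplus_\delta\mathcal U]\!]$ for all $\mathcal B$ and $\mathcal U$. In particular, $\mathcal B\oplus_{\delta_{\mathsf W}}\mathcal U$ is consistent whenever $\mathcal B$ and $\mathcal U$ are.*

*Proof.* See Appendix D. ∎

Pairwise comparisons thus resolve conflicts that involve arbitrarily many formulas. We transfer this to rules. For a set $M$ of pairs $(I,J)$, let $M^\circ=\{J\mid(J,J)\in M\}$.

**Definition 19 (Exception Function $\delta_{\mathsf r}$).**
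$$\delta_{\mathsf r}(M,N)=\{(I,J)\mid I\subseteq J,\ J\in\delta_{\mathsf W}(M^\circ,N^\circ)\}.$$

**Theorem 20 (Properties of $\delta_{\mathsf r}$).** *The simple rule update operator based on $\delta_{\mathsf r}$ has the following properties.*

1. *If two rule bases each have an SE-model, then so does the update of one by the other.*
2. *It respects support and fact update.*
3. *For a DLP without local cycles or empty heads, every JU-model and every UA-model is a stable model of the result.*

*Proof.* See Appendix D. ∎

The first item is postulate (P3) of [16] for SE-models. The example offered there against simple functions updates $\{p.\}$ by $\{q\leftarrow p.,\ {\sim}q\leftarrow p.\}$. Under $\delta_{\mathsf r}$, the first new rule excuses $\emptyset$ from the old fact, and $\emptyset$ becomes a stable model.

The operator does not respect causal rejection. It also introduces no exceptions between rules without a common atom, and under this condition the loss is unavoidable.

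**Proposition 21 (The Price of Consistency).** *Let $\mathscr A=\{p,q\}$. Suppose that a simple rule update operator satisfies item 1 of Theorem 20 and introduces no exceptions between rules without a common atom. Then the update of $\{p\leftarrow q.\}$ by $\{q.\}$ has the stable model $\{q\}$.*

*Proof.* See Appendix D. ∎

## 7. Conclusion

Unrestricted exception functions capture all KM operators, so they cannot distinguish between them. Simple exception functions can. On closed theories over a finite language, they select exactly the KM operators whose closeness relation can be read from both ends. Adding fact update leaves only Winslett's operator, whose exceptions to clauses are found by a two-valued form of the conflict test of Slota and Leite.

The results are structural and do not give an efficient algorithm, since deductive closures are large. To reproduce an operator over a sequence of updates, the base must be closed again after each step. Proposition 18 and Theorem 20 need no closure, but the latter guarantees only SE-models, not stable models.

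It remains to extend the characterisation to first-order and description logics, where minimal changes need not exist and shadows need not be definable. Example 10 also suggests looking for a closure operation on rule bases that lets simple functions detect cyclic justifications.

## Appendix A. Proofs: Simple Belief Update Operators

For $V\subseteq Z$, let $\mathcal U(V)=\{Z_u\mid u\notin V\}$. This knowledge base has exactly the models $V$. In the propositional case it is a set of clauses.

**Proof of Proposition 2.** (1) Suppose that such a $\delta$ exists. Take distinct $u,v,w$ and put $N=\{u,v\}$. By (B3), the update of $\{\{w,u\},\{w,v\}\}$ by $\{N\}$ has a model, which by symmetry we may take to be $u$. By (E), $u\in\delta(\{w,v\},N)$. Hence $u$ is also a model of the update of $\{\{w,v\},N\}$ by $\{N\}$. By (B2), the only model of that update is $v$, a contradiction.

(2) Put $\delta(M,N)=M\diamond N$. By (B8), $M\cup(M\diamond N)$ is monotone in $M$. So the models of $\mathrm{Th}(K)\oplus_\delta\{N\}$ are $N\cap(K\cup(K\diamond N))$. This set is $K\diamond N$ by (B1) and by (B2.1), which follows from (B2) and (B8). ∎

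**Lemma 22.** *Let $\delta$ generate $\diamond$, and fix $v$. For $M\subseteq Z_v$, put $r(M)=\{u\in Z_v\mid v\in\delta(M,Z_u)\}$. Then $(K,X)$ blocks $v$ if and only if there is an $M$ with $K\subseteq M\subseteq Z_v$ and $r(M)\subseteq X$.*

*Proof.* Apply (E) to $\mathrm{Th}(K)$ and $\mathcal U(X\cup\{v\})$. A set $M\subseteq Z_v$ receives the exception $v$ exactly when $r(M)\not\subseteq X$. ∎

**Proof of Theorem 3.** Let $\delta$ generate $\diamond$. Postulates (B1) and (B2.1) are immediate from (E), and (B2.⊤) is the case $\mathcal U=\emptyset$. If $K\subseteq K'$, then $\mathrm{Th}(K')\subseteq\mathrm{Th}(K)$, which gives (BM). Similarly, $\mathcal U(V)\subseteq\mathcal U(V\cap V')$ gives (B5).

By Lemma 22, each pair $(M,r(M))$ blocks $v$, and each blocking pair $(K,X)$ has $K\subseteq M$ and $r(M)\subseteq X$ for some $M$. So every critical pair has the form $(M,r(M))$ and is determined by its first component.

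Conversely, assume the stated conditions. Put $v\in\delta(M,N)$ unless some pair $(M,X)$ with $X\subseteq N$ is critical for $v$. Let $V=[\![\mathcal U]\!]$. The case $\mathcal U=\emptyset$ is settled by (B2.⊤). Interpretations outside $V$ are settled by (B1), and those in $K\cap V$ by (B2.1).

So let $\mathcal U\ne\emptyset$ and $v\in V\setminus K$. By (E), $v$ fails to be a model of $\mathrm{Th}(K)\oplus_\delta\mathcal U$ iff some $M\supseteq K$ has, for each $N\in\mathcal U$, a critical pair $(M,X)$ with $X\subseteq N$. By uniqueness, $X$ does not depend on $N$. The condition thus says that some critical pair $(M,X)$ has $K\subseteq M$ and $X\subseteq V$.

By (BM) and (B5), this implies $v\notin K\diamond V$. Conversely, if $v\notin K\diamond V$, then $(K,V\setminus\{v\})$ blocks $v$, and such a critical pair exists by finiteness. ∎

**Lemma 23.** *For a pointwise operator, $X\subseteq\mathrm{sh}_v(X)$ for all $X\subseteq Z_v$. Moreover, if $v\in V$, then*
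$$v\notin K\diamond V\quad\text{iff}\quad K\subseteq\mathrm{sh}_v(V\setminus\{v\}).$$

*Proof.* By (B2), $w\diamond V=\{w\}$ for $w\in V$, which gives the first claim. By (B2) and (B8), $K\diamond V=\bigcup_{w\in K}w\diamond V$, also for empty $K$. This gives the second claim, both sides of which are false when $v\in K$. ∎

**Proof of Theorem 5.** When $v$ is fixed, we write $c$ for $\mathrm{sh}_v$.

*(a) implies (b).* By Lemmas 22 and 23,
$$K\subseteq c(X)\quad\text{iff}\quad\text{some }M\text{ has }K\subseteq M\subseteq Z_v\text{ and }r(M)\subseteq X.\tag{1}$$
Hence $c$ is monotone, and $M\subseteq c(r(M))$ for every $M\subseteq Z_v$.

Apply (1) to $K=c(X)$. The resulting $M$ contains $c(X)$, and by (1) it is also contained in $c(X)$. Therefore $r(c(X))\subseteq X$, and
$$c(X)\subseteq c(r(c(X)))\subseteq c(X).$$
So for every $C$ in the image of $c$, the set $r(C)$ is the least $X$ with $c(X)=C$.

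It remains to prove idempotence. Given $X$, choose a minimal $C$ with $X\subseteq C=c(C)$. One exists because $c(Z_v)=Z_v$. Suppose that there is a $u\in r(C)\setminus X$. Then $u\in C$, and $C'=C\setminus\{u\}$ satisfies
$$X\subseteq C'\subseteq c(C')\subseteq C.$$
Since $r(C)\not\subseteq C'$, we have $c(C')\ne C$. Hence $c(C')=C'$, contrary to minimality. Thus $r(C)\subseteq X\subseteq C$, and so $c(X)=C$, which is a fixed point of $c$.

*(b) implies (a).* Let $V=[\![\mathcal U]\!]$. By (B1) we need only consider $v\in V$. Put $X=V\setminus\{v\}$. Under $\delta_\diamond$, a set $M\subseteq Z_v$ receives the exception $v$ iff $\mathrm{ex}_v(M)\not\subseteq X$. So $v$ fails to be a model of the result iff some $M$ has $K\subseteq M\subseteq Z_v$ and $\mathrm{ex}_v(M)\subseteq X$.

If such an $M$ exists, then $K\subseteq c(M)=c(\mathrm{ex}_v(M))\subseteq c(X)$. If $K\subseteq c(X)$, then $M=c(X)$ is such a set. By Lemma 23, $\delta_\diamond$ generates $\diamond$.

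*(b) is equivalent to (c).* By (B1), only interpretations $v\in V\cap V'$ matter in (B5) and (BL). Put $X=V\setminus\{v\}$ and $Y=V'\setminus\{v\}$. By Lemma 23, (B5) says that $c(X\cap Y)\subseteq c(X)$, which is monotonicity.

Likewise, (BL) says that $X\setminus Y\subseteq c(Y)$ and $Y\setminus X\subseteq c(X)$ imply $c(X)\subseteq c(X\cap Y)$. As $c$ is extensive, this is the condition
$$X\subseteq c(Y)\ \text{ and }\ Y\subseteq c(X)\quad\text{imply}\quad c(X)\subseteq c(X\cap Y).\tag{2}$$

In a convex geometry, the premises of (2) give $c(X)=c(Y)$. The least generator of this set lies in $X\cap Y$, so (2) holds.

Conversely, let $c$ be monotone and satisfy (2). Taking $X=c(Y)$ gives $c(c(Y))\subseteq c(Y)$, so $c$ is a closure operator. By (2), the generators of a closed set are closed under intersection, so there is a least one.

*Minimality.* If $M\subseteq N$, then $\delta_\diamond(M,N)=\emptyset$. Let $\delta$ be any generating function with the stated property, and let $v\in\delta_\diamond(M,N)$. Then $M\cap N$ does not contain $\mathrm{ex}_v(M)$, so $M\not\subseteq c(M\cap N)$.

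By Lemma 23, $v$ is a model of $\mathrm{Th}(M)\oplus_\delta\{N,M\cup\{v\}\}$. Since $v\notin M$ and $\delta(M,M\cup\{v\})\subseteq M$, condition (E) gives $v\in\delta(M,N)$. ∎

**Proof of Theorem 7.** For a KM operator,
$$\mathrm{sh}_v(X)=\{w\in Z_v\mid u\preceq_v w\text{ for some }u\in X\}.\tag{3}$$
This map is extensive and monotone. It is idempotent exactly when $\preceq_v$ is transitive on $Z_v$.

Assume transitivity. If distinct $u,u'\in Z_v$ are each below the other, then $\{u\}$ and $\{u'\}$ generate the same non-empty set. Their intersection generates $\emptyset$, so there is no least generator. If $\preceq_v$ is antisymmetric, then $\min(M,\preceq_v)$ is the least generator of $\mathrm{sh}_v(M)$.

Adding the bottom element $v$ affects neither transitivity nor antisymmetry. So Theorem 5 gives the equivalence. It also gives the formula for $\delta_\diamond$, where the condition $v\notin M$ can be dropped because $v\diamond^{\mathsf T}M=\{v\}$ for $v\in M$. Transposing twice returns the original orders, so $\diamond^{\mathsf T}$ is simple. ∎

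**Proof of Corollary 9.** For a circular arrangement, $u\le_w v$ says that $u$ lies on the clockwise arc from $w$ to $v$. The transposed relations are the anticlockwise linear orders, so the operator is simple.

Conversely, let the operator be deterministic and simple. For distinct $w,u,v$, write $[w,u,v]$ if $u<_w v$. Antisymmetry of $\preceq_v$ then excludes $[u,w,v]$, and linearity of $\le_u$ gives $[u,v,w]$. So the relation is invariant under rotation.

The rest is the usual argument for cyclic orders [10]. Fix $z_0$ and list $Z$ as $z_0,z_1,\dots$ in the order $\le_{z_0}$. For $0<i<j<k$, rotation gives $[z_j,z_k,z_0]$ and $[z_j,z_0,z_i]$. Transitivity gives $[z_j,z_k,z_i]$, and hence $[z_i,z_j,z_k]$. This also holds for $i=0$. By rotation, every $\le_w$ is the clockwise order of this arrangement. Distinct circular arrangements give distinct operators. ∎

## Appendix B. Proofs: Winslett's Operator

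**Proof of Proposition 11.** For $v\in M$ both conditions fail. If $v$ violates the clause, then an interpretation satisfies the clause iff it differs from $v$ on one of its atoms. Hence $v\diamond_{\mathsf W}M$ consists of those $v^p$ that belong to $M$. ∎

**Proof of Theorem 13.** Fix $v$ and write $c$ for $\mathrm{sh}_v$, which is a closure operator by Theorem 5. By (3), the shadow of $X$ under Winslett's operator is
$${\uparrow}X=\{w\mid v\triangle u\subseteq v\triangle w\text{ for some }u\in X\}.$$
By Lemma 23, it suffices to show that $c(X)\subseteq{\uparrow}X$, with equality under (B6).

For $Q\subseteq\mathscr A$, put
$$V_Q=\{x\mid v\triangle x\subseteq Q\},\qquad C_Q=\{x\mid(v\triangle x)\cap Q\neq\emptyset\}.$$
The set $V_Q$ is defined by a consistent set of literals. By fact update, the only member of $x\diamond V_Q$ agrees with $x$ on $Q$ and with $v$ elsewhere. It differs from $v$ exactly when $x\in C_Q$. Hence $C_Q=c(V_Q\setminus\{v\})$, so $C_Q$ is closed.

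Let $w\in Z_v\setminus{\uparrow}X$ and take $Q=\mathscr A\setminus(v\triangle w)$. Every $u\in X$ differs from $v$ on an atom of $Q$. Thus $X\subseteq C_Q$, and so $c(X)\subseteq C_Q$. As $w\notin C_Q$, we obtain $w\notin c(X)$. This proves $c(X)\subseteq{\uparrow}X$.

Now assume (B6). Let $u\in Z_v$ and $p\notin v\triangle u$. Let $H$ be the set of interpretations that agree with $v$ on $p$. Fact update and (B1) give
$$u^p\diamond H=\{u\}\subseteq\{u,v\},\qquad u^p\diamond\{u,v\}\subseteq H.$$
By (B6), $u^p\diamond\{u,v\}=\{u\}$, that is, $u^p\in c(\{u\})$. Every member of ${\uparrow}X$ is reached from a member of $X$ by a sequence of such flips. Since $c$ is a closure operator, ${\uparrow}X\subseteq c(X)$.

Finally, Winslett's operator is a KM operator, respects fact update, and is simple by Example 8. ∎

## Appendix C. Proofs: Exceptions with Bounded Context

**Proof of Theorem 16.** For fixed $v$, write $c$ and $g$ for $\mathrm{sh}_v$ and $g_v$. By (3), $c$ preserves unions. So $c(g(M))=M$ for each shadow $M$, and gaps are non-empty.

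*Lower bound.* Let a $k$-local function generate $\diamond$, and suppose that a gap $D=g(M)\setminus g(M')$ has more than $k$ elements. Put $X_0=g(M')$. Since $M\not\subseteq c(X_0)$, we have $v\in M\diamond(X_0\cup\{v\})$. Hence $v\in\delta(M,\mathcal S)$ for some $\mathcal S\subseteq\mathcal U(X_0\cup\{v\})$ with $1\le|\mathcal S|\le k$.

Choose $u\in D$ with $Z_u\notin\mathcal S$. Put $X=X_0\cup\{u\}$ and $V=X\cup\{v\}$. Then $\mathcal S\subseteq\mathcal U(V)$, so $M$ still receives the exception $v$ from $\mathcal U(V)$.

We have $M'\subsetneq c(X)\subseteq M$, so $c(X)=M$ by the maximality of $M'$. Thus $v\notin M\diamond V$, and some $M''$ with $M\subseteq M''\subseteq Z_v$ does not receive the exception $v$ from $\mathcal U(V)$. As $M''\in\mathrm{Th}(M'')$, it follows that $v\notin M''\diamond V$. By Lemma 23, $M''\subseteq c(X)=M$. So $M''=M$, a contradiction.

*Upper bound.* Let $k$ be the largest size of a gap. Put $v\in\delta(M,\mathcal S)$ if $v\notin M$ and either $M$ is not a shadow at $v$, or some gap of $M$ at $v$ is disjoint from $[\![\mathcal S]\!]$.

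The empty update is handled by (B2), and interpretations outside $[\![\mathcal U]\!]$ by (B1). So let $\mathcal U\ne\emptyset$, $v\in V=[\![\mathcal U]\!]$ and $X=V\setminus\{v\}$. A gap is disjoint from $V$ iff it is disjoint from the models of at most $k$ members of $\mathcal U$, one for each of its elements. Hence $v$ fails to be a model of the result iff there is a shadow $M\supseteq K$ all of whose gaps meet $X$. By Lemma 23, it remains to show that this happens iff $K\subseteq c(X)$.

If $K\subseteq c(X)$, take $M=c(X)$. Then $X\subseteq g(M)$, and $X\not\subseteq g(M')$ for each smaller shadow $M'$. So $X$ meets all gaps of $M$.

Conversely, let $X$ meet all gaps of a shadow $M\supseteq K$. The shadow $c(X\cap g(M))$ is contained in $M$. If it were a proper subset, it would lie in a maximal shadow $M'\subsetneq M$. Then $X\cap g(M)\subseteq g(M')$, and $X$ would miss a gap. Therefore $K\subseteq M=c(X\cap g(M))\subseteq c(X)$. ∎

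**Proof of Corollary 17.** Take $v=\emptyset$. For Forbus's operator, $x\in\mathrm{sh}_v(\{u\})$ iff $|x\triangle u|<|x|$, that is, iff $2|x\cap u|>|u|$.

Fix a set $w$ of $m+1$ atoms. The singletons $\{p\}$ with $p\notin w$ together have the shadow $M'=\{x\mid x\not\subseteq w\}$.

Let $u\supseteq w$ have $2m+1$ elements. Its shadow is $\{x\mid|x\cap u|\ge m+1\}$, which contains $w$ and no proper subset of $w$. Hence $M=M'\cup\{w\}$ is a shadow, and every such $u$ belongs to the gap $g_v(M)\setminus g_v(M')$. There are $\binom{|\mathscr A|-m-1}{m}\ge\binom{2m}{m}$ choices of $u$, so Theorem 16 gives the bound. ∎

## Appendix D. Proofs: Rule Updates That Preserve Consistency

**Proof of Proposition 18.** We have $\mathcal B\subseteq\mathrm{Th}([\![\mathcal B]\!])$, so the inclusion follows from (E). Winslett's operator satisfies (B3), which gives the second claim. ∎

**Proof of Theorem 20.** (1) By the definition of $\delta_{\mathsf r}$,
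$$\Big(M\cup\bigcup_N\delta_{\mathsf r}(M,N)\Big)^{\!\circ}=M^\circ\cup\bigcup_N\delta_{\mathsf W}(M^\circ,N^\circ).$$
So the operator acts on classical models as $\oplus_{\delta_{\mathsf W}}$ does, and Proposition 18 applies.

(2) By induction along a DLP, each occurrence of a rule $\pi$ ends up with its original RE-models together with all pairs $(I,J)$ such that $J\in E_\pi$. Here $E_\pi$ is a set of interpretations that violate $\pi$. Consequently, $J$ is a stable model of the result iff

- (i) $J\in E_\pi$ for each rule occurrence $\pi$ that $J$ violates, and
- (ii) $J$ is a stable model of the rules of the DLP that $J$ satisfies.

Let $J$ be such a model and $p\in J$. By (ii), some rule satisfied by $J$ has a reduct violated by $J\setminus\{p\}$. That rule has head $p$ and a body true in $J$. This proves support.

Consider a sequence of consistent sets of facts. By Proposition 11, a fact acquires exceptions only from a later complementary fact, and then $E_\pi$ contains all its countermodels. So (i) says that $J$ satisfies the latest fact about each atom mentioned. Condition (ii) says that every atom of $J$ occurs as a positive fact. Exactly the interpretation required by fact update meets both conditions.

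(3) Let $J$ be a JU- or UA-model. It is a stable model of the unrejected rules, and it stays stable when further rules that it satisfies are added. This gives (ii).

If $J$ violates $\pi$, then $\pi$ is rejected. So a later rule $\sigma$ has the complementary head and a body true in $J$. Let $p$ be their head atom. Then $J$ satisfies $\sigma$, and $J^p$ satisfies $\pi$. As $\sigma$ is not a local cycle, $J^p$ violates $\sigma$.

Let $M$ be the set that represents $\pi$ when $\sigma$ arrives. If $J\in M^\circ$, then $J$ is already an exception. Otherwise $J^p\in M^\circ$ differs from $J$ on one atom, so $J^p\in J\diamond_{\mathsf W}M^\circ$, and $\sigma$ makes $J$ an exception. This gives (i). ∎

**Proof of Proposition 21.** Both $\{p\leftarrow q.,\ {\sim}p.\}$ and $\{q.\}$ have classical models, so the update of the first by the second has one too. The fact ${\sim}p$ receives no exceptions, so this model is $\{q\}$. Hence the fact $q$ makes $(\{q\},\{q\})$ an exception to $p\leftarrow q$.

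As the operator is simple, it does the same when $\{p\leftarrow q.\}$ is updated alone. Since $(\emptyset,\{q\})$ is not an RE-model of the fact $q$, the interpretation $\{q\}$ is stable. ∎

## References

[1] J. Delgrande, Y. Jin and F. J. Pelletier. Compositional belief update. *Journal of Artificial Intelligence Research* 32:757–791, 2008.

[2] P. H. Edelman and R. E. Jamison. The theory of convex geometries. *Geometriae Dedicata* 19:247–270, 1985.

[3] T. Eiter, M. Fink, G. Sabbatini and H. Tompits. On properties of update sequences based on causal rejection. *Theory and Practice of Logic Programming* 2(6), 2002.

[4] K. D. Forbus. Introducing actions into qualitative simulation. In *Proc. IJCAI*, 1989.

[5] A. Fuhrmann and S. O. Hansson. A survey of multiple contractions. *Journal of Logic, Language and Information* 3, 1994.

[6] P. Gärdenfors. Belief revisions and the Ramsey test for conditionals. *The Philosophical Review* 95, 1986.

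[7] G. Grahne. Updates and counterfactuals. *Journal of Logic and Computation* 8(1), 1998.

[8] A. Herzig. The PMA revisited. In *Proc. KR*, 1996.

[9] A. Herzig and O. Rifi. Propositional belief base update and minimal change. *Artificial Intelligence* 115(1), 1999.

[10] E. V. Huntington. A set of independent postulates for cyclic order. *Proceedings of the National Academy of Sciences* 2, 1916.

[11] H. Katsuno and A. O. Mendelzon. On the difference between updating a knowledge base and revising it. In *Proc. KR*, 1991.

[12] G. A. Koshevoy. Choice functions and abstract convex geometries. *Mathematical Social Sciences* 38, 1999.

[13] J. Leite and L. M. Pereira. Generalizing updates: from models to programs. In *Proc. LPKR*, 1997.

[14] M. Ryan and P.-Y. Schobbens. Counterfactuals and updates as inverse modalities. *Journal of Logic, Language and Information* 6, 1997.

[15] M. Slota and J. Leite. The rise and fall of semantic rule updates based on SE-models. *Theory and Practice of Logic Programming* 14(6), 2014. arXiv:1306.3884.

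[16] M. Slota and J. Leite. Exception-based knowledge updates. arXiv:1706.00585, 2017.

[17] M. van de Vel. *Theory of Convex Structures*. North-Holland, 1993.

[18] M. Winslett. Reasoning about action using a possible models approach. In *Proc. AAAI*, 1988.
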